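# The Exact Price of Byzantine Faults in Decentralized Online Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can maximize a stream of monotone continuous DR-submodular functions at the tight ratio $1-1/e$, with one gradient and one exchange of messages per round (Zhang et al., 2022a). We determine how far this guarantee extends when up to $B$ unknown nodes behave arbitrarily. Suppose that an algorithm with polynomially many queries attains ratio $\alpha_b$ whenever $b$ nodes are faulty. We prove that, on every network,

$$\prod_{b=0}^{B}(1-\alpha_b)\ge \frac1e .$$

Hence an algorithm that attains $1-1/e$ without faults attains no positive ratio with one fault. On complete and $(2B+1)$-connected networks, the inequality is also sufficient. Our algorithm attains all the ratios simultaneously, with $O(\sqrt T)$ regret and one stochastic gradient per node per round. The optimal ratio against $B$ faults is therefore $1-e^{-1/(B+1)}$, whatever the size of such a network. We also characterize the attainable ratios on every other graph. On a cycle of $N$ nodes, one fault lowers the optimal ratio to exactly $1-e^{-1/(N-1)}$.

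## 1 Introduction

Decentralized algorithms let many machines learn from their combined data without handing it to a server. In return, each machine depends on what the others tell it. In a large system, some participants will malfunction, hold corrupted data or misreport on purpose. Such participants are called Byzantine.

Monotone continuous DR-submodular functions model rewards with diminishing returns, as in recommendation and influence maximization. The best ratio that efficient algorithms can guarantee for them is $1-1/e$ (Bian et al., 2017). In the decentralized online problem, every node receives a new function in each of $T$ rounds. Its actions are judged on the sum of all the nodes' functions.

Zhang et al. (2022a) showed that the tight ratio needs only one gradient and one communication per node per round. Their algorithms **Mono-DMFW** and **DOBGA** have $(1-1/e)$-regret $O(T^{4/5})$ and $O(\sqrt T)$, respectively. Both analyses require every node to hold a valid function, receive unbiased gradients and follow the protocol. This leads to the following question:

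> **Can these guarantees be strengthened to survive faulty nodes, and what are the best ratios that survive?**

We show that the ratio $1-1/e$ admits no such strengthening, and we find the exact trade-off. Our contributions are as follows.

- We prove a lower bound for all algorithms with polynomially many queries, even with unlimited computation and message length. It gives $\prod_b(1-\alpha_b)\ge1/e$ on every graph, and further inequalities on graphs of low connectivity.
- We present Fault-Tolerant Boosting Path Ascent (**FT-BPA**), which matches the bound on complete and $(2B+1)$-connected graphs. It has $O(\sqrt T)$ regret and uses one gradient per node and one message per neighbor in each round. It assumes no similarity between local functions. On complete graphs it needs no honest majority.
- We show that the lower bound is exact on every graph, and we evaluate it on cycles. The protocol for general graphs uses very long messages and serves only to establish exactness.

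## 2 Related Works

**Table 1.** Worst-case ratios with $b\le B$ faulty nodes. The rates $\rho_0\ge\dots\ge\rho_B\ge0$ are chosen in advance. Chains are defined in Section 4. Every method uses one gradient per node per round.

| Method | Network | Ratio | Regret |
|---|---|---|---|
| Mono-DMFW (Zhang et al., 2022a) | connected | $1-1/e$ if $b=0$; $0$ otherwise (Corollary 1) | $O(T^{4/5})$ |
| DOBGA (Zhang et al., 2022a) | connected | $1-1/e$ if $b=0$; $0$ otherwise (Corollary 1) | $O(\sqrt T)$ |
| Theorem 2 | complete or $(2B+1)$-connected | $1-e^{-\rho_b}$, provided $\sum_b\rho_b\le1$ | $O(\sqrt T)$ |
| Theorem 3 | connected | $1-e^{-\rho_b}$, provided every chain has total rate $\le1$ | $O(\sqrt T)$ |
| Theorem 1 (lower bound) | connected | $1-e^{-\rho_b}$, if some chain has total rate $>1$ | $\Omega(T)$ |

Zhu et al. (2021) introduced the decentralized online problem. Zhang et al. (2022a) lowered its cost with the blocking procedure of Zhang et al. (2019) and the boosting function of Zhang et al. (2022b). We use both tools. Later work improved projection-free methods (Liao et al., 2023; Lu et al., 2025, 2026) and the dependence on the network (Wan et al., 2026). These results assume honest nodes.

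For convex losses, exact Byzantine fault tolerance requires redundancy among the local functions (Gupta and Vaidya, 2020). Dong et al. (2023) showed that online gradient descent with robust aggregation has linear adversarial regret, and obtained sublinear regret for i.i.d. losses. Sahoo et al. (2021) relaxed the objective to a convex combination of the honest losses. The closest submodular work is DeFSM (Tran et al., 2026), a Byzantine-robust decentralized method for federated submodular maximization. Its ratio degrades with a deficit of the robust aggregate, which depends on the attack. To our knowledge, no earlier work determines the optimal ratio under Byzantine faults.

Our lower bound combines a symmetry-gap function in the style of Vondrák (2013) with the covering argument of Fischer et al. (1986). Our learner is a conic form of approachability (Blackwell, 1956; Grand-Clément and Kroer, 2021). Its averaging rule follows the reduction for sleeping experts (Blum and Mansour, 2007). The use of one continuous greedy path for several objectives goes back to Chekuri et al. (2010). On general graphs we also use the folding operation of Stallings (1983).

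## 3 Preliminaries

### 3.1 Notations

Vectors are bold, inequalities between them are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $[m]=\{1,\dots,m\}$, and $\mathbf x\vee\mathbf y$ for the coordinatewise maximum. Connectivity means vertex connectivity.

### 3.2 Continuous DR-Submodularity

Let $\mathcal X=\prod_{l=1}^n[0,a_l]$. A differentiable $f:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla f\ge\mathbf 0$. It is *DR-submodular* if $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. A function with both properties is concave along nonnegative directions, so for all $\mathbf x,\mathbf y\in\mathcal X$,

$$\langle\nabla f(\mathbf x),\mathbf y\rangle\ge\langle\nabla f(\mathbf x),\mathbf x\vee\mathbf y-\mathbf x\rangle\ge f(\mathbf x\vee\mathbf y)-f(\mathbf x)\ge f(\mathbf y)-f(\mathbf x).\tag{1}$$

### 3.3 Problem Formulation

The network is a known connected graph $\mathcal G$ on $\mathcal V=[N]$. In round $t$, node $i$ plays $\mathbf x_i(t)\in\mathcal K$, queries its local function $f_{t,i}$ at points of $\mathcal X$, and sends a message to each neighbor. Nodes may use private and public coins, but have no signatures or pre-distributed keys. An algorithm specifies a node's behavior for every sequence of incoming messages. As in the analysis of DOBGA, we assume the following.

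**Assumption 1.** The set $\mathcal K\subseteq\mathcal X$ is compact and convex, and $\|\mathbf x\|\le R$ on $\mathcal K$.

**Assumption 2.** The functions $f_{t,i}:\mathcal X\to\mathbb R_+$ are fixed in advance. They are monotone and DR-submodular, with $L$-Lipschitz gradients.

**Assumption 3.** The oracle $\widetilde\nabla f_{t,i}(\mathbf x)$ has norm at most $G$. Its mean, given the past and the query, is $\nabla f_{t,i}(\mathbf x)$.

An unknown set $F$ of at most $B\le N-1$ nodes, fixed in advance, is *faulty*. The other nodes are *honest*. Faulty nodes collude and may send arbitrary, different messages to different neighbors. In our upper bounds they may know all functions and the entire past, and Assumptions 2 and 3 need not hold for them.

Let $\mathcal F_j$ be the family of sets $F\subseteq\mathcal V\setminus\{j\}$ with $|F|\le B$. For $F\in\mathcal F_j$, let $H_j(F)$ be the connected component of $j$ in $\mathcal G-F$. The faulty nodes can hide everything outside this component from $j$, so we define

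$$\mathcal R_\alpha(T,j,F)=\frac\alpha N\max_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{i\in H_j(F)}f_{t,i}(\mathbf x)-\frac1N\sum_{t=1}^T\sum_{i\in H_j(F)}f_{t,i}(\mathbf x_j(t)).$$

For $F=\emptyset$, this is the regret of Zhang et al. (2022a). If $\mathcal G$ is complete or $(B+1)$-connected, then $H_j(F)$ contains all honest nodes.

**Definition 1.** A *profile* is a sequence $1>\alpha_0\ge\dots\ge\alpha_B\ge0$. Its *rates* are $\rho_b=-\ln(1-\alpha_b)$. It is *attainable at $j$* if, for some $\epsilon>0$, one algorithm with $\mathrm{poly}(n,T)$ queries per round guarantees

$$\mathbb E[\mathcal R_{\alpha_{|F|}}(T,j,F)]\le\mathrm{poly}(n)\,T^{1-\epsilon}.$$

The guarantee must hold for all instances with $G,L,R\le1$, all $F\in\mathcal F_j$ and all behaviors of $F$. The graph and the profile are treated as fixed.

## 4 Lower Bound via Hybrid Networks

Several different fault sets may explain the same observations of node $j$. The following definition describes when each explanation can give $j$ a new function to serve.

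**Definition 2.** A *hybrid network* for $j$ is a finite graph whose vertices carry labels in $\mathcal V$, with a root labelled $j$. Adjacent vertices must have labels adjacent in $\mathcal G$. Distinct neighbors of a vertex must have distinct labels.

A *copy* of $H_j(F)$ is given by a map $\varphi$ from $H_j(F)$ into the hybrid network. It sends each $i$ to a vertex labelled $i$, sends $j$ to the root, and sends adjacent nodes to adjacent vertices.

A sequence $F_1,\dots,F_m\in\mathcal F_j$ is a *chain at $j$* if some hybrid network contains copies of $H_j(F_1),\dots,H_j(F_m)$ such that each copy has a vertex lying in no earlier copy.

A copy is unique when it exists, because labels determine its vertices along paths from the root. The sets in a chain are therefore distinct, and there are finitely many chains.

Given a chain, we put a hard function on the new vertex of each copy. The functions use disjoint coordinates, and each is much larger than the preceding ones. Under the $k$-th explanation, almost all honest value then comes from the $k$-th function. Ratio $1-e^{-\rho}$ on that function requires about a fraction $\rho$ of a common budget.

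**Theorem 1** (Proof in Appendix A). *Let $F_1,\dots,F_m$ be a chain at $j$ with $\sum_{k}\rho_{|F_k|}>1$. There is a constant $c>0$, depending only on $N$, the chain and the profile, with the following property.*

*Let $T,J\ge1$, and consider any randomized algorithm making at most $J$ exact value-and-gradient queries per node per round. Then there are an instance with $G,L,R\le1$ and $n\le c^{-1}\ln(2JT)$, an index $k$, and a behavior of $F_k$, such that*

$$\mathbb E[\mathcal R_{\alpha_{|F_k|}}(T,j,F_k)]\ge cT.$$

*The local functions do not change with time.*

For polynomially many queries, the instance has dimension $O(\log T)$. Thus every profile attainable at $j$ satisfies

$$\sum_{k=1}^m\rho_{|F_k|}\le1\qquad\text{for every chain }F_1,\dots,F_m\text{ at }j.\tag{2}$$

**Corollary 1.** *On every connected graph, an attainable profile satisfies $\prod_{b=0}^B(1-\alpha_b)\ge1/e$. In particular, $\alpha_B\le1-e^{-1/(B+1)}$, and $\alpha_0=1-1/e$ forces $\alpha_b=0$ for all $b\ge1$.*

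*Proof.* List the nodes in breadth-first order from $j$, so that every prefix is connected. Use $\mathcal G$ itself as the hybrid network. The sets consisting of the last $b$ nodes, for $b=B,\dots,0$, form a chain. Hence $\sum_b\rho_b\le1$. The remaining claims follow because the rates are nonnegative and nonincreasing. ∎

**Remark 1.** Corollary 1 applies to every modification of Mono-DMFW or DOBGA that keeps their fault-free guarantee, whatever filtering or aggregation rule it uses. Our constant $c$ is less than $1/N$ and decays exponentially with $m$. The theorem locates the boundary of sublinear regret; it does not give the best coefficient of $T$ beyond that boundary.

## 5 Fault-Tolerant Boosting Path Ascent

We now show that (2) is sufficient. A node must serve roughly $N^B$ possible honest sets, so it cannot afford a separate share of its budget for each. It must also serve different rates with the same gradient query. By rescaling, we take $G=R=1$ except in the theorem statements.

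### 5.1 Boosting Along a Path

Let $M=\lceil\sqrt T\rceil$. A *plan* is a map $\mathbf v:(0,1]\to\mathcal K$ that is constant on each interval $((l-1)/M,l/M]$. Its path is $\mathbf p_{\mathbf v}(z)=\int_0^z\mathbf v(z')\,dz'$. The path stays in $\mathcal X$ and ends in $\mathcal K$. For $\rho\in[0,1]$, put

$$\omega_\rho(z)=\exp\big(\rho(\lceil Mz\rceil/M-1)\big)\in(0,1].$$

**Lemma 1.** *Let $f$ be as in Assumption 2, with $\|\nabla f\|\le1$. For every plan $\mathbf v$, every $\rho\in[0,1]$ and every $\mathbf y\in\mathcal K$,*

$$\int_0^1\omega_\rho(z)\big\langle\nabla f(\mathbf p_{\mathbf v}(z)),\rho\mathbf y-\mathbf v(z)\big\rangle dz\ge(1-e^{-\rho})f(\mathbf y)-f(\mathbf p_{\mathbf v}(1))-\frac1M.$$

This is the continuous greedy calculation of Calinescu et al. (2011). For $\rho=1$ and a constant plan, it is the boosting inequality used by DOBGA, up to discretization. We allow curved paths because the weights of different rates are not proportional. Lemmas 1–3 are proved in Appendix B.

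### 5.2 One Direction for All Honest Sets

Consider a finite set $\mathcal I$ of *sources* and a finite set $\mathcal S$ of *types*. Type $s$ has a rate $\rho_s\in[0,1]$, and we abbreviate $\omega_s=\omega_{\rho_s}$. Let

$$\widehat{\mathcal K}=\{(w,w\mathbf y):w\ge0,\ \mathbf y\in\mathcal K\}.$$

The learner keeps a state $\theta=(w_{i,s},\mathbf y_{i,s})_{i,s}$ in a closed convex cone $\mathcal C\subseteq\widehat{\mathcal K}^{\mathcal I\times\mathcal S}$. The state gives each source a weight and a direction:

$$W_i(z)=\sum_s\omega_s(z)w_{i,s},\qquad\mathbf u_i(z)=\frac{\sum_s\omega_s(z)\rho_s\mathbf y_{i,s}}{W_i(z)}.$$

Here and below, a fraction with zero denominator also has zero numerator and is read as zero. Note that $\|\mathbf u_i(z)\|\le1$.

We call $\mathcal C$ *coverable* if every $\theta\in\mathcal C$ admits a plan with $\mathbf v(z)\ge\mathbf u_i(z)$ for all $i$ and $z$. The learner uses such a plan. Each source returns a *reply* $(z_i,\mathbf g_i)$ with $z_i\in(0,1]$ and $\|\mathbf g_i\|\le1$. The learner then updates

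$$\theta\leftarrow\Pi_{\mathcal C}(\theta+h),\qquad h_{i,s}=\omega_s(z_i)\big(-\langle\mathbf g_i,\mathbf u_i(z_i)\rangle,\ \rho_s\mathbf g_i\big),\tag{3}$$

where $\Pi_{\mathcal C}$ is the Euclidean projection. Because the update uses $\mathbf u_i$ in place of $\mathbf v$, the next lemma holds even for false replies with negative entries.

For $H\subseteq\mathcal I$, $s\in\mathcal S$ and $\mathbf y\in\mathcal K$, let $\theta[H,s,\mathbf y]$ have entry $(1,\mathbf y)$ at $(i,s)$ for each $i\in H$, and zero elsewhere.

**Lemma 2.** *Suppose that $\theta[H,s,\mathbf y]\in\mathcal C$ and $|H|\le N$. Starting from $\theta=0$, any $Q$ updates with arbitrary replies satisfy*

$$\sum_{\text{updates}}\ \sum_{i\in H}\omega_s(z_i)\langle\mathbf g_i,\rho_s\mathbf y-\mathbf u_i(z_i)\rangle\le2\sqrt{N|\mathcal I||\mathcal S|Q}.$$

It remains to find a coverable cone containing every possible honest set. On well-connected graphs, take $\mathcal I=\mathcal V$, $\mathcal S=\{0,\dots,B\}$ and

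$$\mathcal C_B=\Big\{\theta\in\widehat{\mathcal K}^{\mathcal I\times\mathcal S}:\ (N-b)\,\mathbf y_{i,b}\le\sum_{l\in\mathcal V}\mathbf y_{l,b}\ \text{ for all }i,b\Big\}.$$

This cone has only $N(B+1)(n+1)$ variables. It contains $\theta[\mathcal V\setminus F,|F|,\mathbf y]$ whenever $|F|\le B$ and $\mathbf y\in\mathcal K$.

**Lemma 3.** *If $\sum_b\rho_b\le1$, then $\mathcal C_B$ is coverable. Explicitly, fix $\mathbf x^0\in\mathcal K$. For each $z$, sort the nodes so that $W_{i_0}(z)\le W_{i_1}(z)\le\cdots$, breaking ties by index. Then one may take*

$$(\mu,\mathbf v^-)=\sum_{b=0}^B\sum_{k=0}^b\frac{\omega_b(z)\rho_b\,(w_{i_k,b},\mathbf y_{i_k,b})}{W_{i_k}(z)},\qquad\mathbf v(z)=\mathbf v^-+(1-\mu)\mathbf x^0.\tag{4}$$

**Remark 2.** One can read $W_i$ as the learner's weight on the explanations in which $i$ is honest. Formula (4) builds the direction from the $B+1$ *least* trusted nodes. Every explanation regards one of them as honest, and dividing by its small weight provides enough for all the more trusted nodes. This is why the ratio does not depend on $N$.

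### 5.3 The Algorithm on Well-Connected Networks

On a complete graph, nodes send messages directly. On a $(2B+1)$-connected graph, they use $2B+1$ internally disjoint paths and take the majority (Dolev, 1982). In both cases, a message between honest nodes arrives correctly within $N$ rounds. Honest nodes need not agree on what a faulty node said, since each runs its own learner.

Algorithm 1 uses blocks of $K=N$ rounds. A random permutation, as in Mono-DMFW, lets each node answer all $N$ plans with one query per round. Missing or invalid plans are replaced by the constant plan $\mathbf x^0$. Missing or invalid replies are replaced by $(1,\mathbf 0)$.

> **Algorithm 1: FT-BPA at node $j$**
>
> **Input:** horizon $T$, block length $K$, rates $\rho_0,\dots,\rho_B$.
>
> Set $Q=\lfloor T/K\rfloor$ and initialize three states $\theta^0=\theta^1=\theta^2=0$.
>
> For $q=2,\dots,Q-1$, run the following stages with $\theta=\theta^{q\bmod3}$. Stages of consecutive values of $q$ overlap in time.
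>
> 1. **In block $q-1$:** compute a plan $\mathbf v_j$ covering $\theta$ and send it to every node. Collect a list of $K$ plans, including $\mathbf v_j$.
> 2. **In block $q$:** play $\mathbf p_{\mathbf v_j}(1)$ in every round. Match the listed plans to the rounds uniformly at random. In the round $t$ matched to $\mathbf v$, draw $z$ uniformly from $(0,1]$ and query $\mathbf g=\widetilde\nabla f_{t,j}(\mathbf p_{\mathbf v}(z))$.
> 3. **In block $q+1$:** return each $(z,\mathbf g)$ to the owner of its plan. Collect the replies to $\mathbf v_j$ and update $\theta$ by (3).
>
> Outside blocks $2,\dots,Q-1$, play $\mathbf x^0$.

**Theorem 2** (Proof in Appendix B). *Let $\mathcal G$ be complete or $(2B+1)$-connected, and let the profile satisfy $\prod_{b=0}^B(1-\alpha_b)\ge1/e$. Under Assumptions 1–3, for every $j$, every $F\in\mathcal F_j$ and every behavior of $F$, Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_{\alpha_{|F|}}(T,j,F)]\le7GR\sqrt{(B+1)NT}.$$

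**Remark 3.** A plan can be sent by sending the state that determines it. Each message then has $\mathrm{poly}(N)\cdot n$ real entries, compared with $n$ in DOBGA. Per block, a node evaluates (4) at most $NM$ times and projects once onto $\mathcal C_B$.

**Remark 4.** For $\alpha_0>0$, the order $\sqrt T$ is unavoidable in a bound independent of $n$. Let $\mathcal K$ be the nonnegative part of the unit ball. In round $t$, give all nodes the function $(\mathbf x)_{l_t}$, where the $l_t\in[n]$ are independent and uniform. The optimum is at least $\sqrt T$, while any algorithm earns at most $T/\sqrt n$ in expectation.

### 5.4 General Networks

Below connectivity $2B+1$, a node may receive conflicting versions of an honest reply. It therefore keeps all fault sets that remain consistent with its messages. It folds their honest components into one hybrid network and treats each vertex of that network as a source. Condition (2) makes the resulting cone coverable.

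**Theorem 3** (Proof in Appendix B). *On any connected graph, a profile is attainable at $j$ if and only if it satisfies (2). Moreover, under Assumptions 1–3, one protocol guarantees*

$$\mathbb E[\mathcal R_{\alpha_{|F|}}(T,j,F)]\le C_{N,B}\,GR\sqrt T$$

*for every $j$ at which (2) holds, every $F\in\mathcal F_j$ and every behavior of $F$. Here $C_{N,B}$ depends only on $N$ and $B$. In each round, a node queries at most one gradient and sends one message to each neighbor.*

## 6 Examples

We evaluate the bounds on complete graphs and cycles, two of the topologies in the experiments of Zhang et al. (2022a).

**Complete graphs.** The optimal ratio against $B$ faults is $1-e^{-1/(B+1)}$, which is about $0.393$ for $B=1$. Requiring $\alpha_0=0.6$ leaves at best $\alpha_1=1-1/(0.4e)\approx0.080$.

If no bound on the number of faults is known, one may take $B=N-1$ and $\rho_b=1/((b+1)(b+2))$. Some loss from not knowing $b$ is necessary. Since $\rho_b\ge\alpha_b$, requiring $\alpha_b\ge\epsilon/(b+1)$ for all $b\le B$ forces $\epsilon\le1/\ln(B+2)$.

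**Connectivity $2B$.** Arrange $p\ge4$ cliques of size $B\ge1$ in a ring, and join consecutive cliques completely. This graph is $2B$-connected. Number the cliques modulo $p$, with $j$ in clique $0$.

Unroll the ring into a line of cliques indexed by $2-p,\dots,p-2$, rooted at $j$ in position $0$. This is a hybrid network. For $k\in[p-1]$, let $F_k$ be clique $k$ of the ring. The copy of $H_j(F_k)$ occupies positions $k+1-p,\dots,k-1$, and position $k-1$ is in no earlier copy. Hence these sets form a chain, and

$$\alpha_B\le1-e^{-1/(p-1)}=O(B/N).$$

So the connectivity $2B+1$ in Theorem 2 cannot be lowered.

**Corollary 2.** *On a cycle with $N\ge4$ and $B=1$, a profile is attainable if and only if*

$$(1-\alpha_0)(1-\alpha_1)\ge1/e\qquad\text{and}\qquad\alpha_1\le1-e^{-1/(N-1)}.$$

*Proof.* Necessity follows from Corollary 1 and the ring example. For sufficiency, we check (2). A chain without $\emptyset$ has at most $N-1$ members, all singletons.

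If a chain contains $\emptyset$, its hybrid network contains a copy of the whole cycle. Every vertex of this copy already has both possible neighbors, so all other copies lie inside it. Each copy misses at most one vertex of the cycle. The chain therefore has at most two members, and total rate at most $\rho_0+\rho_1$. ∎

By contrast, the prism formed by two parallel cycles is $3$-connected, so it attains $1-e^{-1/2}$ against one fault. Both graphs have spectral gap of order $N^{-2}$. Thus the spectral gap, which controls the fault-free regret bounds, does not control the ratio under faults.

## 7 Conclusion

We determined the attainable ratios for decentralized online monotone continuous DR-submodular maximization with Byzantine nodes on every graph. The guarantee $1-1/e$ is an extreme point of this set and leaves no tolerance for faults. Every attainable profile can be reached with one gradient per node per round and $O(\sqrt T)$ regret. We leave open the best dependence of the regret on $N$ and $B$, and whether short messages suffice on graphs of low connectivity.

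## Appendix A. Proofs in Section 4

### A.1 The Hard Function

Fix $\delta\in(0,1/4]$ and an integer $d\ge1$. Let $r=\lceil2\delta^{-1}\ln(1/\delta)\rceil$ and $\mathcal Y=[0,d^{-1/2}]^{d\times r}$. For $\mathbf x\in\mathcal Y$ and $\tau\in[r]^d$, define

$$\sigma(\mathbf x)=d^{-1/2}\sum_{p,l}x_{p,l},\qquad a_\tau(\mathbf x)=d^{-1/2}\sum_px_{p,\tau(p)}\in[0,1].$$

On $[0,1]$, define the continuously differentiable functions

$$\psi(a)=\begin{cases}e^{-a},&a\le\delta,\\ e^{-\delta}(1+\delta-a),&a\ge\delta,\end{cases}\qquad\chi(u)=\int_0^u\min\Big\{1,\frac{(1-\delta-u')_+}{\delta}\Big\}du'.$$

We have $0\le\psi(a)\le e^{-a}$, since the second piece is a tangent of $e^{-a}$. Also $\chi(u)\le u$, with equality for $u\le1-2\delta$, and $\chi'=0$ on $[1-\delta,1]$. Put $U(s,a)=1-e^{-s}\psi(a)$ and

$$\Phi_\tau=\chi\big(U(\sigma-a_\tau,a_\tau)\big),\qquad\Phi_\circ=\chi(1-e^{-\sigma}).$$

**Lemma 4.**

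1. *The function $\Phi_\tau$ takes values in $[0,1]$ and is monotone and DR-submodular. Its gradient has norm at most $\sqrt r$ and is $(2r/\delta)$-Lipschitz.*
2. *Some $\mathbf x$ with $\sigma(\mathbf x)=1$ has $\Phi_\tau(\mathbf x)\ge1-2\delta$.*
3. *Fix $\mathbf x$ and draw $\tau$ uniformly. With probability at least $1-e^{-d\delta^2/2}$, the functions $\Phi_\tau$ and $\Phi_\circ$ have the same value and gradient at $\mathbf x$.*

*Proof.* (1) For $s\ge0$ and $a\in[0,1]$, we have $U\in[0,1]$ and

$$\partial_sU=e^{-s}\psi(a),\qquad\partial_aU=e^{-s-\min(a,\delta)}.$$

Both derivatives lie in $[0,1]$, and are nonincreasing and $1$-Lipschitz in each variable. The factor $\chi'(U)$ lies in $[0,1]$, and is nonincreasing and $(1/\delta)$-Lipschitz in each variable. Hence both partial derivatives of $\chi\circ U$ lie in $[0,1]$, and are nonincreasing and $(2/\delta)$-Lipschitz in each variable.

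The forms $\sigma-a_\tau$ and $a_\tau$ have nonnegative coefficients and disjoint supports. Each of the $dr$ partial derivatives of $\Phi_\tau$ is $d^{-1/2}$ times a partial derivative of $\chi\circ U$. This gives monotonicity, DR-submodularity and the norm bound. It also gives

$$\|\nabla\Phi_\tau(\mathbf x)-\nabla\Phi_\tau(\mathbf x')\|\le\sqrt r\cdot\frac2\delta\,d^{-1/2}\|\mathbf x-\mathbf x'\|_1\le\frac{2r}\delta\|\mathbf x-\mathbf x'\|.$$

(2) Set $x_{p,\tau(p)}=d^{-1/2}$ for all $p$, and all other entries to zero. Then $\sigma=a_\tau=1$ and $\Phi_\tau=\chi(1-\delta e^{-\delta})\ge1-2\delta$.

(3) If $\sigma(\mathbf x)\ge\ln(1/\delta)$, both arguments of $\chi$ are at least $1-e^{-\sigma(\mathbf x)}\ge1-\delta$. The values then agree and both gradients vanish.

Otherwise, $a_\tau(\mathbf x)$ is the average of $d$ independent variables in $[0,1]$, and its mean is $\sigma(\mathbf x)/r\le\delta/2$. Hoeffding's inequality gives $\Pr[a_\tau(\mathbf x)\ge\delta]\le e^{-d\delta^2/2}$. When $a_\tau(\mathbf x)<\delta$, the two functions coincide near $\mathbf x$. ∎

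### A.2 The Proof of Theorem 1

**The instance.** Set

$$\gamma=\frac1m\Big(\sum_k\rho_{|F_k|}-1\Big),\qquad\delta=\min\Big\{\frac14,\frac{\gamma e^{-\rho_0}}6\Big\},\qquad d=\Big\lceil\frac2{\delta^2}\ln\frac{2mJT}\delta\Big\rceil.$$

Let $\mathcal X=\mathcal Y^m$ and $\mathcal K=\{(\mathbf x^1,\dots,\mathbf x^m)\in\mathcal X:\sum_k\sigma(\mathbf x^k)\le1\}$. On $\mathcal K$ we have $\|\mathbf x\|^2\le\sum_k\sigma(\mathbf x^k)\le1$. The dimension is $mrd=O(\ln(2JT))$.

Take a hybrid network witnessing the chain, with copies $\varphi_1,\dots,\varphi_m$. Let $\nu_k$ be a vertex of the $k$-th copy that lies in no earlier copy. These vertices are distinct.

Draw $\tau_1,\dots,\tau_m$ independently and uniformly. In every round, give $\nu_k$ the function

$$\kappa_k\Phi_{\tau_k}(\mathbf x^k),\qquad\kappa_k=\frac{\delta^{m-k+1}}{2r}.$$

Give all other vertices the zero function. By Lemma 4(1), we may take $G=L=1$.

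Let each vertex run the program of the node named by its label, with its own private coins and the common public coins. If it has no neighbor with a required label, it hears silence on that link. We call this the *hybrid run*.

**Each fault set can produce this run.** Fix $k$. In the real network, give each $i\in H_j(F_k)$ the function of $\varphi_k(i)$, and give the other nodes zero. Let the faulty nodes jointly simulate all hybrid vertices outside the $k$-th copy.

Consider $i\in H_j(F_k)$ and a neighbor $i'$ of $i$ in $\mathcal G$. If $i'\in H_j(F_k)$, the unique neighbor of $\varphi_k(i)$ labelled $i'$ is $\varphi_k(i')$. Otherwise $i'\in F_k$, and a neighbor of $\varphi_k(i)$ with that label lies outside the copy. Node $i'$ exchanges messages on behalf of that vertex, or stays silent if there is none.

By induction on the rounds, node $j$ acts exactly as the root does in the hybrid run.

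**The root does not find the hidden coordinates.** Define a *reference run* by replacing each $\Phi_{\tau_k}$ with $\Phi_\circ$ and keeping the same coins. This run is independent of $\tau_1,\dots,\tau_m$.

For each $k$, apply Lemma 4(3) to the $k$-th block of the queries of $\nu_k$ and of the root's actions in the reference run. There are at most $(J+1)T$ such points. All these applications succeed, except with probability at most

$$m(J+1)Te^{-d\delta^2/2}\le\delta.$$

When they succeed, the two runs coincide, and $\Phi_{\tau_k}=\Phi_\circ$ at the $k$-th block of every action of the root.

Let $\lambda_k$ be the expected time average of $\sigma(\mathbf x^k)$ over the root's actions in the reference run. Since $\sum_k\lambda_k\le1$, some $k$ has $\lambda_k\le\rho-\gamma$, where $\rho=\rho_{|F_k|}$. Fix this $k$. By $\Phi_\circ\le1-e^{-\sigma}$ and Jensen's inequality, the root's expected average value of $\Phi_{\tau_k}$ in the hybrid run is at most $1-e^{-\lambda_k}+\delta$.

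**The regret.** The $k$-th copy contains $\nu_k$ and contains no $\nu_l$ with $l>k$. Also $\sum_{l<k}\kappa_l\le2\delta\kappa_k$. The sum of the functions on this copy therefore lies between $\kappa_k\Phi_{\tau_k}(\mathbf x^k)$ and $\kappa_k(\Phi_{\tau_k}(\mathbf x^k)+2\delta)$. Using Lemma 4(2), and averaging over the coins and the $\tau_l$, we get

$$\begin{aligned}\mathbb E[\mathcal R_{\alpha_{|F_k|}}(T,j,F_k)]&\ge\frac{\kappa_kT}N\Big[(1-e^{-\rho})(1-2\delta)-(1-e^{-\lambda_k})-3\delta\Big]\\&\ge\frac{\kappa_kT}N\big[e^{-\lambda_k}-e^{-\rho}-5\delta\big]\ \ge\ \frac{\delta\kappa_1T}N.\end{aligned}$$

The last step uses $e^{-\lambda_k}-e^{-\rho}\ge\gamma e^{-\rho_0}\ge6\delta$. Some fixed choice of $\tau_1,\dots,\tau_m$ gives at least this average. Taking $c$ small enough gives both the regret bound and the dimension bound. ∎

## Appendix B. Proofs in Section 5

### B.1 The Proofs of Lemmas 1–3

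*Proof of Lemma 1.* Let $\phi(z)=f(\mathbf p_{\mathbf v}(z))$. By (1), at all but finitely many $z$,

$$e^{\rho(z-1)}\langle\nabla f(\mathbf p_{\mathbf v}(z)),\rho\mathbf y-\mathbf v(z)\rangle\ge\rho e^{\rho(z-1)}f(\mathbf y)-\frac d{dz}\big(e^{\rho(z-1)}\phi(z)\big).$$

The right side integrates to $(1-e^{-\rho})f(\mathbf y)-\phi(1)+e^{-\rho}\phi(0)$, and $\phi(0)\ge0$.

The inner product is a difference of two numbers in $[0,1]$, and $|\omega_\rho(z)-e^{\rho(z-1)}|\le1/M$. Replacing the weight by $\omega_\rho$ thus changes the integral by at most $1/M$. ∎

*Proof of Lemma 2.* By the definition of $\mathbf u_i$,

$$\langle\theta,h\rangle=\sum_i\Big\langle\mathbf g_i,\ \sum_{s'}\omega_{s'}(z_i)\rho_{s'}\mathbf y_{i,s'}-W_i(z_i)\mathbf u_i(z_i)\Big\rangle=0.$$

Let $\theta^+=\Pi_{\mathcal C}(\theta+h)$. Since $0\in\mathcal C$,

$$\|\theta^+\|^2\le\|\theta+h\|^2=\|\theta\|^2+\|h\|^2\le\|\theta\|^2+2|\mathcal I||\mathcal S|.$$

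So the final state has norm at most $\sqrt{2|\mathcal I||\mathcal S|Q}$.

Put $\theta^*=\theta[H,s,\mathbf y]$. Since $\theta^++\theta^*\in\mathcal C$, optimality of the projection gives $\langle\theta+h-\theta^+,\theta^*\rangle\le0$. Summing over the updates yields

$$\sum\langle h,\theta^*\rangle\le\langle\theta_{\rm final},\theta^*\rangle\le\sqrt{2|\mathcal I||\mathcal S|Q}\,\sqrt{2N}.$$

The left side is the sum in the lemma. ∎

*Proof of Lemma 3.* Fix $z$ and omit it from the notation. The pair $(\mu,\mathbf v^-)$ belongs to the convex cone $\widehat{\mathcal K}$. Since the rates are nonincreasing,

$$\mu=\sum_{k=0}^B\frac{\sum_{b\ge k}\omega_b\rho_bw_{i_k,b}}{W_{i_k}}\le\sum_{k=0}^B\rho_k\le1.$$

Thus $\mathbf v\in\mathcal K$ and $\mathbf v\ge\mathbf v^-$.

Next fix $b$ and a coordinate. Let $Y$ be the largest value of that coordinate among the $\mathbf y_{i,b}$. By the definition of $\mathcal C_B$, its sum over all nodes is at least $(N-b)Y$. The nodes other than $i_0,\dots,i_b$ contribute at most $(N-b-1)Y$. Hence

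$$\mathbf y_{i,b}\le\sum_{k=0}^b\mathbf y_{i_k,b}\qquad\text{for every }i.$$

If $i\notin\{i_0,\dots,i_b\}$, then $W_i\ge W_{i_k}$ for all $k\le b$. It follows that

$$\frac{\mathbf y_{i,b}}{W_i}\le\sum_{k=0}^b\frac{\mathbf y_{i_k,b}}{W_{i_k}}.$$

If $i\in\{i_0,\dots,i_b\}$, the same inequality holds because its left side is one of the summands. Multiplying by $\omega_b\rho_b$ and summing over $b$ gives $\mathbf u_i\le\mathbf v^-$. Finally, (4) depends on $z$ only through $\lceil Mz\rceil$, so it defines a plan. ∎

### B.2 The Proof of Theorem 2

Fix $j$ and $F$. Write $H=H_j(F)$, $\rho=\rho_{|F|}$ and $\alpha=\alpha_{|F|}$. Let $\mathbf x^*$ attain the maximum in the regret; it is not random. Let $\bar f_{q,i}$ be the average of the functions of node $i$ in block $q$.

Fix $q\in\{2,\dots,Q-1\}$. Let $\mathbf v$ and $\mathbf u_i$ be the plan and directions of $j$ for this block. Let $(z_i,\mathbf g_i)$ be the reply that $i\in H$ produces for that plan. Define

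$$\xi_q=\sum_{i\in H}\omega_\rho(z_i)\langle\mathbf g_i,\rho\mathbf x^*-\mathbf u_i(z_i)\rangle.$$

Condition on the history before block $q$. This fixes $\mathbf v$, the $\mathbf u_i$ and all lists of plans. The round that $i$ matches to $\mathbf v$ is uniform in the block, and $z_i$ is uniform and independent of it. Hence the conditional mean of $\mathbf g_i$ given $z_i$ is $\nabla\bar f_{q,i}(\mathbf p_{\mathbf v}(z_i))$, which is nonnegative.

Using $\mathbf u_i\le\mathbf v$ and then Lemma 1, we obtain

$$\begin{aligned}\mathbb E[\xi_q\mid\text{history}]&\ge\sum_{i\in H}\int_0^1\omega_\rho(z)\langle\nabla\bar f_{q,i}(\mathbf p_{\mathbf v}(z)),\rho\mathbf x^*-\mathbf v(z)\rangle dz\\&\ge\sum_{i\in H}\big[\alpha\bar f_{q,i}(\mathbf x^*)-\bar f_{q,i}(\mathbf p_{\mathbf v}(1))\big]-\frac NM.\end{aligned}$$

At most $\min\{3K,T\}\le\sqrt{3KT}$ rounds lie outside these blocks. Each contributes at most $1$ to the regret, because $\alpha f(\mathbf x^*)-f(\mathbf x)\le f(\mathbf x^*)-f(\mathbf 0)\le1$. Therefore

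$$\mathbb E[\mathcal R_\alpha(T,j,F)]\le\frac KN\,\mathbb E\Big[\sum_q\xi_q\Big]+\sqrt T+\sqrt{3KT}.\tag{5}$$

On the graphs of Theorem 2, $H=\mathcal V\setminus F$ and all honest replies arrive unchanged. Apply Lemma 2 to each of the three states, with $\theta[H,|F|,\mathbf x^*]\in\mathcal C_B$. The Cauchy–Schwarz inequality gives, for every outcome,

$$\sum_q\xi_q\le2N\sqrt{3(B+1)Q}.$$

With $K=N$ and $Q\le T/N$, the right side of (5) is at most

$$2\sqrt{3(B+1)NT}+\sqrt T+\sqrt{3NT}\le7\sqrt{(B+1)NT}.$$

Undoing the normalization multiplies this bound by $GR$. ∎

### B.3 The Proof of Theorem 3

Necessity follows from Theorem 1. For sufficiency, fix a node $j$ at which (2) holds. Every single fault set is a chain, so all rates are at most $1$. Let $D=|\mathcal F_j|$, which is the same for every $j$.

**Folding.** For a nonempty family $\mathcal S\subseteq\mathcal F_j$, take disjoint copies of the induced graphs on $H_j(F)$, for $F\in\mathcal S$. Write their vertices as $(F,i)$, with label $i$. Identify all vertices $(F,j)$ to form the root. While some vertex has two distinct neighbors with the same label, identify those neighbors and merge parallel edges.

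Each such *fold* removes a vertex, so there are at most $ND$ folds. The result is a hybrid network. Denote its vertex set by $\mathcal I(\mathcal S)$, and its copy of $H_j(F)$ by $I_F$.

Use these vertices as sources and the members of $\mathcal S$ as types, with $\rho_F=\rho_{|F|}$. Let $\mathcal C(\mathcal S)$ consist of the states of the following form. For each $F$, the entries at $(i,F)$ equal a common $(w_F,\mathbf y_F)\in\widehat{\mathcal K}$ when $i\in I_F$, and vanish otherwise. This closed convex cone contains every $\theta[I_F,F,\mathbf y]$.

**Lemma 5.** *Under (2), the cone $\mathcal C(\mathcal S)$ is coverable.*

*Proof.* Fix $z$ and order the sources by nondecreasing $W_i$, with a fixed rule for ties. Let $i(F)$ be the first source in $I_F$. Set

$$(\mu,\mathbf v^-)=\sum_{F\in\mathcal S}\frac{\omega_F\rho_F\,(w_F,\mathbf y_F)}{W_{i(F)}}\in\widehat{\mathcal K}.$$

Whenever $i\in I_F$, we have $W_{i(F)}\le W_i$. Hence $\mathbf v^-\ge\mathbf u_i$ for every source $i$.

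For each value $i$ taken by the map $F\mapsto i(F)$, choose a set $F^i$ of largest rate among those with $i(F)=i$. Since $\sum_{F:i(F)=i}\omega_Fw_F\le W_i$, we get $\mu\le\sum_i\rho_{F^i}$.

List the sets $F^i$ in the reverse order of their sources. The copy $I_{F^i}$ contains $i$. Each earlier copy in this list consists only of sources that come after $i$, so it does not contain $i$. The list is therefore a chain, and (2) gives $\mu\le1$. Take $\mathbf v(z)=\mathbf v^-+(1-\mu)\mathbf x^0$. ∎

**Exchanging records.** Suppose that each honest node holds a record. Run the full-information exchange of Pease et al. (1980) along the edges for $\Lambda=ND$ rounds, as follows.

Node $i$ stores a value $V_i(P)$ for each walk $P$ of length at most $\Lambda$ that starts at $i$. For the walk $(i)$ of length zero, the value is its own record. In round $l$, each node sends its values for walks of length $l-1$ to its neighbors. If $P$ starts at a neighbor $i'$, node $i$ stores the value reported by $i'$ as $V_i(iP)$. Missing values are replaced by a default.

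Node $j$ calls $F\in\mathcal F_j$ *plausible* if there are tables $(V_i^F)_{i\in H_j(F)}$ with $V_j^F=V_j$ and

$$V_i^F(iP)=V_{i'}^F(P)\tag{6}$$

for all adjacent $i,i'\in H_j(F)$ and all walks $P$ from $i'$ of length less than $\Lambda$. This is a finite system of equalities, which $j$ can test. The true fault set is plausible, as the actual tables show.

**Lemma 6.** *If all members of $\mathcal S$ are plausible, node $j$ can assign one record to each source in $\mathcal I(\mathcal S)$ with the following property. If the true fault set $F$ belongs to $\mathcal S$, then the vertex of $I_F$ labelled $i$ receives the true record of $i$, for every $i\in H_j(F)$.*

*Proof.* Choose tables satisfying (6) for every member of $\mathcal S$. We claim that after $l$ folds, any two identified vertices have tables that agree on all walks of length at most $\Lambda-l$. For $l=0$, only the roots are identified, and their tables all equal $V_j$.

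Suppose that the next fold merges two classes labelled $i'$, both adjacent to a class labelled $i$. The two edges come from some sets $F_1,F_2$. Thus $(F_1,i)$ and $(F_2,i)$ are already identified, while $(F_1,i')$ and $(F_2,i')$ lie in the two classes being merged. For a walk $P$ from $i'$ of length at most $\Lambda-l-1$,

$$V_{i'}^{F_1}(P)=V_i^{F_1}(iP)=V_i^{F_2}(iP)=V_{i'}^{F_2}(P).$$

Together with the agreement inside each class, this proves the claim.

There are at most $\Lambda$ folds. So the vertices in each final class agree on the walk of length zero, and we assign this value to the class.

Let $F$ be the true fault set, and let $P$ be a simple path from $j$ to $i$ inside $H_j(F)$. Its length is less than $N\le\Lambda$. Repeated use of (6) gives $V_i^F((i))=V_j(P)$. Every node of $P$ is honest, so this is the true record of $i$. ∎

**The protocol.** Choose $K$ to be at least $\Lambda$ and at least the number of simple paths ending at any node, counting the trivial path. We may choose it as a function of $N$ and $B$. Modify Algorithm 1 as follows.

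1. Each of the three learners at $j$ keeps a family $\mathcal S$, initially $\mathcal F_j$. It uses the cone $\mathcal C(\mathcal S)$ and the plan of Lemma 5. Nodes at which (2) fails use the constant plan, but still relay messages and answer plans.
2. In stage 1, plans are forwarded along all simple paths. Each node lists one plan for each path ending at it, and pads the list to length $K$ with constant plans. The list of every $i\in H_j(F)$ then contains the true plan of $j$.
3. Stage 2 is unchanged. A node's record consists of its $K$ triples $(\mathbf v,z,\mathbf g)$, in the order of its list.
4. In stage 3, the nodes exchange these records. If some member of $\mathcal S$ is not plausible, the learner deletes all such members. It then rebuilds its cone, resets $\theta$ to zero and skips this update.
5. Otherwise, the learner applies Lemma 6. From each source's record, it takes the reply in the first triple containing its own plan. It uses $(1,\mathbf 0)$ if that reply is missing or invalid, and updates by (3).

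**The regret.** The true fault set $F$ is never deleted. For $i\in H_j(F)$, let $\mathbf u_i$ be the direction of the vertex of $I_F$ labelled $i$, at the time the plan was made. Let $(z_i,\mathbf g_i)$ be the true reply of $i$ to the first occurrence of that plan in its list.

Define $\xi_q$ as in Section B.2 for every block, including those whose update is skipped. The position of the first occurrence is fixed before the block begins. The proof of (5) therefore applies without change.

Across the three learners, at most $3D$ updates are skipped, and each such block has $\xi_q\le2N$. The other blocks form at most $3D$ runs, each starting from zero with a fixed cone. In these blocks, Lemma 6 shows that the sources in $I_F$ supply the true replies.

Apply Lemma 2 to each run, with $|\mathcal I|\le ND$ and $|\mathcal S|\le D$. By the Cauchy–Schwarz inequality, every outcome satisfies

$$\sum_q\xi_q\le2ND\sqrt{3DQ}+6ND.$$

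Substituting into (5) gives

$$\mathbb E[\mathcal R_{\alpha_{|F|}}(T,j,F)]\le2D\sqrt{3DKT}+6DK+\sqrt T+\sqrt{3KT}\le C_{N,B}\sqrt T.$$

Undoing the normalization multiplies this bound by $GR$. ∎
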